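# Limits of the strong converse for phase-insensitive optical channels under a mean photon-number constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical capacity of a phase-insensitive bosonic Gaussian channel obeys a strong converse under a photon-number occupation constraint, but not under a mean photon-number constraint. We determine how much of the strong converse survives when each codeword satisfies the mean constraint and has relative entropy of non-Gaussianity at most a constant $K$. For every $K$ and every rate above capacity, we find the exact limit of the optimal success probability. For Gaussian codewords, the capacity cannot be exceeded at error probability up to $1/2$, while pure squeezed codewords exceed it at every larger error probability. For an error probability $\varepsilon<1/2$, we find the exact non-Gaussianity beyond which the capacity can be exceeded. It is $\frac12\ln(1/\varepsilon)+O(1)$ nats per codeword. Finally, the full strong converse holds under the same mean constraint if each $n$-mode codeword is a product over blocks of $o(n)$ modes, and it fails for blocks of linear size.

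## I. Introduction

A strong converse says that the probability of decoding correctly tends to zero at every rate above capacity. For an optical channel, the truth of this statement depends on how the input energy is limited. The usual requirement is that an $n$-mode codeword contain at most $nN_S$ photons on average. The resulting capacity $C(N_S)$ is known for all phase-insensitive Gaussian channels [1]. Wilde and Winter [2] showed, for the pure-loss channel, that this requirement admits no strong converse. Their codewords are mixtures or superpositions of a bright coherent state and an almost empty one.

Roy Bardhan, García-Patrón, Wilde, and Winter [3] proved a strong converse for all phase-insensitive channels under an *occupation constraint*, which requires the photon number to be at most $nN_S$ with probability tending to one. Adesso, Lami, and Giovannetti [4] recently proved an exponential strong converse for every single-mode Gaussian channel under a strict cutoff. They also showed that the trade-off of [2] is optimal: under the mean constraint, the best rate at error probability $\varepsilon$ is
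$$C\big(N_S/(1-\varepsilon)\big). \tag{1}$$
A classical analogue is [5, Theorem 77]. Mahmood, Wagner, and Wilde [6] obtained a strong converse and second-order rates by constraining the variance of the photon number as well as its mean.

These strong converses all assume that the photon number is concentrated, while the codewords used to attain (1) are non-Gaussian and correlated across the whole block. This leaves open whether the occupation constraint in [3] is needed for Gaussian codewords, nearly Gaussian codewords, or product codewords.

In this paper, we settle all three cases, imposing the mean constraint on each codeword. Suppose that each codeword has relative entropy of non-Gaussianity [7] at most $K$. We prove that, at rate $C(tN_S)$ with $t>1$, the optimal success probability converges to
$$G_K(t)\equiv\sup\big\{\Pr\{W^2>t\}:\ \mathbb EW^2\le1,\ J(W)\le K\big\}. \tag{2}$$
Here $W$ is a single real random variable, and $J(W)$ is its relative entropy to the Gaussian with the same mean and variance. The supremum reduces to an optimization over at most three real parameters.

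For Gaussian codewords, (2) implies that the optimal error probability jumps at capacity from zero to exactly $1/2$ and then rises continuously. A "pretty strong" converse in the sense of Morgan and Winter [8] therefore holds, and the strong converse is false. We also find the height of the jump for every $K$. For product codewords we prove the full strong converse, as is known for finite-dimensional channels [9], [10].

The main step is to show that random vectors of any dimension do no better in (2) than scalars. Székely and Bakirov [11] solved the corresponding problem for *centered Gaussian* vectors, where the optimal dimension depends on $t$. We borrow their device of expressing derivatives through added exponential variables. Our evaluation of the jump extends Kwapień's use [12] of Ehrhard's inequality [13] to compare medians with means. Our codes send one bright mode through a random interferometer, as is done with Fock states in [6].

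Section II fixes notation and states the results that we quote. Section III proves the trade-off (2) and its consequences. Section IV treats product codewords, and Section V lists some open questions.

## II. Preliminaries

### A. Phase-insensitive Gaussian channels

Rates and entropies are in nats. A phase-insensitive Gaussian channel $\mathcal P$ multiplies mean vectors by $\sqrt\tau$ and maps a covariance matrix $\Gamma$ to $\tau\Gamma+\nu I$, where $\nu\ge|1-\tau|$. We assume throughout that $\tau>0$ and $N_S>0$. This covers the pure-loss, thermal, additive noise, and amplifier channels.

The vacuum is mapped to a thermal state of mean photon number $N_B'=(\tau+\nu-1)/2$. More generally, mean photon number $N$ becomes $\tau N+N_B'$. The capacity is
$$C(N)=g(\tau N+N_B')-g(N_B'),\qquad g(x)\equiv(x+1)\ln(x+1)-x\ln x .$$
We write $N_R$ for the solution of $C(N_R)=R$.

The channel $\mathcal P^{\otimes n}$ commutes with passive unitaries, that is, with $n$-mode interferometers. These act irreducibly on the $l$-photon subspace, which has dimension $d_l=\binom{l+n-1}{l}$. If $l/n\to x$, then $\frac1n\ln d_l\to g(x)$. The subspace with at most $nx$ photons has dimension at most $e^{ng(x)}$.

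We use the minimum output Rényi entropy theorem [14]. For all $\alpha>1$ and all $n$-mode states $\rho$,
$$\|\mathcal P^{\otimes n}(\rho)\|_\alpha\le e^{-n(1-1/\alpha)H_\alpha}, \tag{3}$$
where $H_\alpha$ is the Rényi entropy of $\mathcal P(|0\rangle\langle0|)$. As $\alpha\downarrow1$, $H_\alpha\to g(N_B')$.

Heterodyne detection of an $n$-mode state $\omega$ gives an outcome $Y\in\mathbb C^n$ with density $\pi^{-n}\langle y|\omega|y\rangle$. To sample $\|Y\|^2$, one can draw the total photon number $l$ of $\omega$ and then draw a gamma variable of mean and variance $l+n$. Indeed, the measurement of $\|Y\|^2$ commutes with passive unitaries, so it suffices to check this on $|l,0,\dots,0\rangle$.

### B. Non-Gaussianity and negentropy

The relative entropy of non-Gaussianity of a state is $\Delta(\rho)\equiv D(\rho\|\rho_G)$, where $\rho_G$ is the Gaussian state with the same first and second moments [7]. It vanishes exactly on Gaussian states. It is unchanged by Gaussian unitaries and by appending vacuum modes.

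The classical counterpart is the negentropy $J(X)\equiv D(P_X\|\gamma_X)$. Here $\gamma_X$ is the possibly degenerate Gaussian law with the mean and covariance of $X$. For every Gaussian law $\gamma$ we have $D(P_X\|\gamma)=J(X)+D(\gamma_X\|\gamma)$, so that
$$J(X)\le D(P_X\|\gamma). \tag{4}$$
In particular, affine maps do not increase $J$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $d_2(\cdot\|\cdot)$ for the binary relative entropy.

### C. Codes

A code of rate $R$ consists of $M=\lceil e^{nR}\rceil$ states $\rho_m$ of $n$ modes and a POVM $\{\Lambda_m\}$. Its success probability is
$$p_{\rm succ}=\frac1M\sum_m\operatorname{Tr}\{\Lambda_m\mathcal P^{\otimes n}(\rho_m)\}.$$
With $\hat N$ the total photon number, the mean constraint is
$$\operatorname{Tr}\{\hat N\rho_m\}\le nN_S\quad\text{for every }m. \tag{5}$$

Let $p_n(R,K)$ be the supremum of $p_{\rm succ}$ over codes of rate $R$ that satisfy (5) and have $\Delta(\rho_m)\le K$ for every $m$. For $0<\varepsilon<1$, let $C_\varepsilon(K)$ be the supremum of the rates with $\liminf_np_n(R,K)\ge1-\varepsilon$.

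## III. Rate-error trade-off for codewords of bounded non-Gaussianity

Two features of this setting should be kept in mind.

- The constraint (5) applies to each codeword. If it were only averaged over messages, coherent states would already attain (1), by assigning the vacuum to a fraction $\varepsilon$ of the messages.
- The budget $K$ is for the whole codeword and does not grow with $n$. Codewords may be mixed, so non-Gaussian classical randomization counts against it.

We begin with the probabilistic inequality behind the converse.

**Lemma 1.** *Let $t>1$ and $0\le K<\infty$. Every random vector $X\in\mathbb R^d$ with $\mathbb E\|X\|^2\le1$ and $J(X)\le K$ satisfies*
$$\Pr\{\|X\|^2>t\}\le G_K(t).$$
*The supremum in (2) is attained by a Gaussian density multiplied by one positive constant on $\{w^2\le t\}$ and by another on the complement. The function $G_K$ is continuous and strictly decreasing on $(1,\infty)$.*

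*Proof.* Fix $d$, write $Q(x)=\|x\|^2$, and call a law admissible if it meets the two hypotheses. We show that, for $K>0$, a maximizing law lies on a line through the origin.

*Step 1: Existence and continuity.* Let $X_j$ be admissible and let $t_j\to t$. Along a subsequence, $P_{X_j}$ converges weakly to a law $\mu$, and $\gamma_{X_j}$ converges to a Gaussian law $\gamma'$. Both limits have second moment at most one. Lower semicontinuity gives $D(\mu\|\gamma')\le K$, so $\mu$ is admissible by (4).

Under $\gamma'$, the variable $Q$ is either atomless or a constant at most one. Hence $\mu(Q=t)=0$, and $\Pr\{\|X_j\|^2>t_j\}\to\mu(Q>t)$. It follows that the largest admissible value $p$ of $\mu(Q>t)$ is attained and is continuous in $t$. Clearly $0<p<1$.

*Step 2: The form of a maximizer.* Assume that $K>0$ until Step 6. Let $\mu$ be any maximizer, and let $\gamma$ be the Gaussian law with the same first two moments. Then $Q$ is atomless under both laws.

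By (4), $\mu$ maximizes $\mu'(Q>t)$ subject to the convex constraints $D(\mu'\|\gamma)\le K$ and $\mathbb E_{\mu'}Q\le1$. The law proportional to $e^{-\delta Q}\gamma$ satisfies both strictly for small $\delta>0$. There are therefore Lagrange multipliers $\alpha_1,\alpha_2\ge0$ such that $\mu$ maximizes
$$\mu'(Q>t)-\alpha_1D(\mu'\|\gamma)-\alpha_2\mathbb E_{\mu'}Q$$
over all $\mu'$ with $D(\mu'\|\gamma)<\infty$.

If $\alpha_1=0$, then $\mathbf 1\{Q>t\}-\alpha_2Q$ is $\mu$-almost surely constant. This is impossible, since $Q$ is atomless and $0<p<1$. Thus $\alpha_1>0$, and complementary slackness shows that *every maximizer has negentropy exactly $K$*. The Gibbs variational principle gives
$$\frac{d\mu}{d\gamma}=\frac{w(Q)}{\Psi},\qquad w(x)=e^{\beta\mathbf 1\{x>t\}-sx},\qquad\Psi=\mathbb E_\gamma w(Q), \tag{6}$$
with $\beta>0$ and $s\ge0$. In fact $s>0$, because $s=0$ would give $\mathbb E_\mu Q>\mathbb E_\gamma Q$.

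*Step 3: Varying the reference Gaussian.* After an orthogonal transformation, $\gamma$ has independent coordinates with means $\sqrt{m_i}$ and variances $\lambda_i$. Delete the coordinates with $m_i=\lambda_i=0$. Put $\theta=(m_i,\lambda_i)_i$ and $b_i=2\lambda_i$. Under $\gamma$, the variable $Q$ has Laplace transform
$$L(z)=\prod_i(1+b_iz)^{-1/2}\exp\Big(-\frac{m_iz}{1+b_iz}\Big), \tag{7}$$
and its support starts at $c=\sum_{i:\lambda_i=0}m_i<t$.

For a finite list $B$ of nonnegative numbers, let $f_B$ be the density with Laplace transform $L(z)\prod_{b\in B}(1+bz)^{-1}$. This is the density of $Q$ plus independent exponential variables whose means are listed in $B$.

The square of a coordinate with $\lambda>0$ has density
$$(2\pi\lambda x)^{-1/2}e^{-(x+m)/2\lambda}\cosh(\sqrt{mx}/\lambda).$$
This is a power of $x$ times a smooth function of $(x,m,\lambda)$, including at $m=0$, and convolution preserves that form. The quantities below are therefore smooth in $x>c$, in the $m_i$, and in the positive $\lambda_i$ and $b$. Variances equal to zero will be kept at zero.

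Comparing Laplace transforms gives
$$f_B=f_{B,b}+bf'_{B,b}, \tag{8}$$
$$(a-b)f_{B,a,b}=af_{B,a}-bf_{B,b}, \tag{9}$$
$$\partial_bf_b=-f'_{b,b},\qquad\partial_b^2f_b=2f''_{b,b,b}\qquad(b>0). \tag{10}$$

If $B$ contains every positive value among the $b_i$, then $f_B$ is log-concave. To see this, group the coordinates of a given variance $\lambda>0$ with one exponential variable of mean $2\lambda$. Their contribution is a scaled noncentral chi-square variable with $k\ge3$ degrees of freedom. By the product formula for Bessel functions, its density is proportional to
$$x^{k/2-1}e^{-x/2\lambda}\prod_r\Big(1+\frac{mx}{\lambda^2j_r^2}\Big).$$
Here $m$ is the sum of the $m_i$ in the group, and the $j_r$ are the positive zeros of the Bessel function of order $k/2-1$. Each factor is log-concave, and convolution preserves log-concavity.

For such a list $B$, a critical point of $f_B$ is a global maximum. Moreover, $f_{B,b}(t)$ is an average of $f_B$ over $(-\infty,t)$, and $f_B$ vanishes on the negative axis. Therefore
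$$f_B'(t)=0\quad\Longrightarrow\quad f_{B,b}(t)<f_B(t)\ \text{ for all }b>0. \tag{11}$$

Next we differentiate $\Psi$. For $b>0$, let $F(b)=b^{-1}\big(\int wf_b-\Psi\big)$. By (8), $F(b)=-\int wf_b'$. Integration by parts gives $F(b)=Af_b(t)-s\int wf_b$, where $A=(e^\beta-1)e^{-st}>0$. Since $\int wf_b=\Psi+bF(b)$, we obtain
$$F(b)=\frac{A\,(f_b(t)-h)}{1+sb},\qquad h\equiv\frac{s\Psi}{A}. \tag{12}$$
We use (12) to define $F(0)$ as well.

By (7), the derivatives $\partial_{m_i}L$ and $\partial_{\lambda_i}L$ result from applying $1$ and $1+2m_i\partial_b$, respectively, to
$$-\frac{zL}{1+bz}=\frac1b\Big(\frac{L}{1+bz}-L\Big)$$
and setting $b=b_i$. For $b_i>0$, these are identities between transforms of finite signed measures, so we may integrate them against $w$. At fixed $\beta$ and $s$, this gives
$$\partial_{m_i}\Psi=F(b_i),\qquad\partial_{\lambda_i}\Psi=F(b_i)+2m_iF'(b_i). \tag{13}$$
The first formula also holds when $b_i=0$, since $m_i$ then translates $Q$.

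Now vary $\theta$, and adjust $(\beta,s)$ so that the law $\mu_\theta$ defined by (6) keeps its values of $\mu_\theta(Q>t)$ and $\mathbb E_{\mu_\theta}Q$. The implicit function theorem allows this to be done smoothly. Indeed, up to signs, the Jacobian is the covariance matrix of $\mathbf 1\{Q>t\}$ and $Q$ under $\mu$, which is nonsingular. Set
$$\mathcal D(\theta)=D(\mu_\theta\|\gamma_\theta)=\beta p-s\,\mathbb E_\mu Q-\ln\Psi .$$
If $\mathcal D(\theta)<K$, then $\mu_\theta$ is a maximizer with negentropy below $K$, contrary to Step 2. So the original $\theta$ is a local minimum of $\mathcal D$. The partial derivatives of the last expression in $\beta$ and $s$ vanish. Hence, at every nearby $\theta$,
$$-\Psi\,\partial_{m_i}\mathcal D=F(b_i),\qquad-\Psi\,\partial_{\lambda_i}\mathcal D=F(b_i)+2m_iF'(b_i). \tag{14}$$

*Step 4: All variances are equal.* If $m_i>0$, we can vary $m_i$ in both directions. If $m_i=0$, we can vary $\lambda_i$ in both directions. In either case (14) gives $F(b_i)=0$. Thus $f_b(t)=h$ for every $b$ in the set $\mathcal B$ of distinct values of the $b_i$.

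Let $a=b_1>0$ be the largest of these values. We claim that
$$F'(a)\ge0. \tag{15}$$
If $m_1>0$, varying $\lambda_1$ gives $F'(a)=0$. If $m_1=0$, replace $(m_1,\lambda_1)$ by $(\xi,\lambda_1-\xi)$ for small $\xi>0$. Then (14) gives $\Psi\,d\mathcal D/d\xi=2\xi\,(F'(a)+o(1))$, and (15) follows from minimality.

By (10) and (12), the inequality (15) says that $f'_{a,a}(t)\le0$. By (8), $f_{a,a}(t)\ge h$.

Suppose that $\mathcal B$ has at least two elements. Induction with (9) gives $f_B(t)=h$ for every nonempty $B\subseteq\mathcal B$. Then (8) gives $f_{\mathcal B}'(t)=0$, and (11) gives $f_{\mathcal B,a}(t)<h$.

On the other hand, if $a\in B\subseteq\mathcal B$ and $b\in\mathcal B\setminus B$, then (9) gives
$$(a-b)\big(f_{B,b,a}(t)-h\big)=a\big(f_{B,a}(t)-h\big),$$
where $a-b>0$. Start from $B=\{a\}$ and add the other elements one at a time. This yields $f_{\mathcal B,a}(t)\ge h$, a contradiction. Hence every $b_i$ equals $a$.

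*Step 5: Only one coordinate remains.* Suppose that there are at least two. Since the variances are equal, we may rotate so that $m_2=0$. Replace $(m_1,\lambda_2)$ by $(m_1+\xi,\lambda_2-\xi)$, and let $F_\xi$ be the corresponding function (12).

By (7), $\partial_\xi L=0$ at $\xi=0$. So the first derivative in $\xi$ vanishes for $f_b(t)$ at every fixed $b$, and for $\Psi$ at every fixed $(\beta,s)$. It therefore also vanishes for the adjusted parameters $\beta,s$, and hence for $F_\xi(b)$ at every $b$ near $a$. Now (14) gives
$$-\Psi\frac{d\mathcal D}{d\xi}=F_\xi(a)-F_\xi(a-2\xi)=2\xi F'(a)-2\xi^2F''(a)+O(\xi^3). \tag{16}$$

Minimality and (15) force $F'(a)=0$, that is, $f'_{a,a}(t)=0$. Applying (8) twice and then (11),
$$a^2f''_{a,a,a}(t)=-af'_{a,a,a}(t)=f_{a,a,a}(t)-f_{a,a}(t)<0.$$
By (10) and (12), $F''(a)<0$. Thus (16) is positive for all small $\xi>0$, contradicting minimality.

The maximizer is therefore one-dimensional, and (6) shows that it has the stated form.

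*Step 6: Conclusion.* Pinsker's inequality gives $G_K(t)\le G_0(t)+\sqrt{K/2}$. Letting $K\downarrow0$ proves the bound for $K=0$, where the scalar maximizer from Step 1 is a nondegenerate Gaussian. For every $K$, a scalar maximizer has an everywhere positive density, so $G_K$ is strictly decreasing. ∎

The next lemma is the dimension argument of [3], adapted to outputs that have a nonvanishing weight outside the projector. A projection estimate serves the same purpose in [4].

**Lemma 2.** *Let $\Pi_n$ be projectors with $\limsup_n\frac1n\ln\operatorname{Tr}\Pi_n<R+g(N_B')$. Then, uniformly over codes of rate $R$,*
$$p_{\rm succ}\le\frac1M\sum_m\operatorname{Tr}\{(I-\Pi_n)\mathcal P^{\otimes n}(\rho_m)\}+o(1).$$

*Proof.* Write $\omega_m=\mathcal P^{\otimes n}(\rho_m)$ and $\Pi=\Pi_n$. Insert $\Pi+(I-\Pi)$ between the two factors of $\Lambda_m^{1/2}\omega_m^{1/2}$. The triangle inequality for the Hilbert–Schmidt norm, applied to the direct sum over $m$, gives
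$$\sqrt{p_{\rm succ}}\le\Big(\frac1M\sum_m\operatorname{Tr}\{\Pi\Lambda_m\Pi\omega_m\}\Big)^{1/2}+\Big(\frac1M\sum_m\operatorname{Tr}\{(I-\Pi)\omega_m\}\Big)^{1/2}.$$
Since $0\le\Pi\Lambda_m\Pi\le I$, Hölder's inequality gives
$$\operatorname{Tr}\{\Pi\Lambda_m\Pi\omega_m\}\le\|\omega_m\|_\alpha(\operatorname{Tr}\{\Pi\Lambda_m\})^{1-1/\alpha}.$$
By (3) and concavity, the first average is at most $(e^{-nH_\alpha}\operatorname{Tr}\Pi/M)^{1-1/\alpha}$. This tends to zero if $\alpha$ is close enough to one. ∎

We now construct the codes. Let $\hat q=(\hat a+\hat a^\dagger)/2$ and $\hat p=(\hat a-\hat a^\dagger)/2i$ be the quadratures of a mode.

**Lemma 3.** *Let $\sigma_n$ be single-mode states in which $\hat q/\sqrt{nN_S}$ converges in law to a random variable $W$. For every $R>0$, there are codes of rate $R$ with codewords*
$$U_m\big(\sigma_n\otimes|0\rangle\langle0|^{\otimes(n-1)}\big)U_m^\dagger,\qquad U_m\text{ passive},$$
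*such that every message is decoded correctly with probability at least $\Pr\{W^2>N_R/N_S\}-o(1)$.*

*Proof.* Fix $N_1>N>N_R$, and let $\omega$ be the output when $U_m=I$. Let $T$ project onto the Fock states that have at least $n\tau N$ photons in the first mode, and a total within $n^{2/3}$ of $nN_B'$ in the other modes.

The other modes of $\omega$ are thermal, so the second condition holds with probability tending to one. For the first condition, let $y$ be the heterodyne outcome of the first mode. Its real part is distributed as $\sqrt\tau\,\hat q$ plus independent Gaussian noise of fixed variance. Hence
$$\liminf_n\Pr\{|y|^2>n\tau N_1\}\ge\Pr\{W^2>N_1/N_S\}.$$
By the gamma representation and Chebyshev's inequality, photon numbers below $n\tau N$ contribute $o(1)$ to the probability on the left. Therefore
$$\liminf_n\operatorname{Tr}\{T\omega\}\ge\Pr\{W^2>N_1/N_S\}. \tag{17}$$

Let $\bar T$ be the average of $UTU^\dagger$ over Haar-random passive unitaries. By Schur's lemma, on the $l$-photon subspace $\bar T$ is the scalar given by the rank of $T$ there divided by $d_l$. This rank is zero unless $l\ge l_-\equiv\lceil n(\tau N+N_B')-n^{2/3}\rceil$. It never exceeds the number of configurations of at most $l_+\equiv\lfloor nN_B'+n^{2/3}\rfloor$ photons in $n-1$ modes, which is $d_{l_+}$. Thus
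$$\|\bar T\|_\infty\le d_{l_+}/d_{l_-}=e^{-nC(N)+o(n)}.$$

Draw $2M$ independent Haar-random $U_m$, and put $T_m=U_mTU_m^\dagger$ and $\omega_m=U_m\omega U_m^\dagger$. Decode with the square-root measurement $\{\Lambda_m\}$ of the $T_m$, formed within each photon-number subspace. The Hayashi–Nagaoka inequality [15, Lemma 2] states that, for every $c>0$,
$$I-\Lambda_m\le(1+c)(I-T_m)+(2+c+c^{-1})\sum_{m'\ne m}T_{m'}.$$
The expectation of $\sum_{m'\ne m}\operatorname{Tr}\{T_{m'}\omega_m\}$ is at most $2M\|\bar T\|_\infty$. For some realization, at least $M$ messages have this sum at most $4M\|\bar T\|_\infty$, which is exponentially small because $C(N)>R$.

Keep those messages, take $c=1/n$, and use (17). Letting $N_1$ and $N$ decrease to $N_R$ slowly enough with $n$ proves the claim. ∎

Together, the three lemmas give the main result.

**Theorem 1.** *Let $\mathcal P$ be a phase-insensitive Gaussian channel with $\tau>0$, and let $N_S>0$ and $0\le K<\infty$. For every $R>C(N_S)$,*
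$$\lim_{n\to\infty}p_n(R,K)=G_K(N_R/N_S).$$
*This value is also attained under the maximal error criterion. For $K=0$, it is attained by pure Gaussian codewords.*

*Proof.* *Achievability.* Let $W$ attain (2) at $t=N_R/N_S$. Let $\sigma_n$ be the mixture of the coherent states $|\sqrt{nN_S}\,W\rangle$. Its mean photon number is at most $nN_S$, and $\hat q/\sqrt{nN_S}$ converges in law to $W$. The state $(\sigma_n)_G$ is the same mixture with $\gamma_W$ in place of $P_W$. Data processing gives $\Delta(\sigma_n)\le J(W)\le K$, and Lemma 3 applies.

There is also a pure choice of $\sigma_n$ whenever $\mathbb EW^2\le1$ and $W$ has a density $\psi^2$ with $\psi$ real and $\int\psi'^2<\infty$. Take the wave function $\psi$, dilated by $\sqrt{nN_S}$, in the $\hat q$ representation. Then $\langle\hat p^2\rangle=\int\psi'^2/(4nN_S)$. Since $\hat a^\dagger\hat a=\hat q^2+\hat p^2-\frac12$, the constraint (5) holds for large $n$. The non-Gaussianity of this pure state is the entropy of $(\sigma_n)_G$, namely
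$$\Delta(\sigma_n)=g\Big(\sqrt{\operatorname{Var}(W)\textstyle\int\psi'^2}-\tfrac12\Big). \tag{18}$$
For Gaussian $W$, the state is a displaced squeezed vacuum. This proves the claim for $K=0$.

*Converse.* Fix $N_S<N<N_1<N_R$, and put $v=N_B'+1$ and $E=\tau N_S+v$. Let $\Pi_n$ project onto at most $n(\tau N_1+N_B')$ photons. These projectors satisfy the hypothesis of Lemma 2.

Let $\omega$ be the output of any allowed codeword, and let $Y$ be its heterodyne outcome. All estimates below are uniform in the codeword. The gamma representation and Chebyshev's inequality give
$$\operatorname{Tr}\{(I-\Pi_n)\omega\}\le\Pr\{\|Y\|^2>n(\tau N+v)\}+o(1). \tag{19}$$

We have $\mathbb E\|Y\|^2\le nE$. For every complex unit vector $u$, we have $\mathbb E|\langle u,Y\rangle|^2\ge v$, because the output mode $u$ has at least $N_B'$ photons on average. A Gaussian input would produce a Gaussian outcome, so data processing and (4) give $J(Y)\le K$.

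It remains to remove the noise contribution $nv$ from $\|Y\|^2$. View $Y$ as a vector in $\mathbb R^{2n}$. Let $Y_1$ be its projection onto the covariance eigenvectors with eigenvalue above $\sqrt n$, and let $Y_2=Y-Y_1$. There are $k\le E\sqrt n$ such eigenvectors, and their orthogonal complement contains a complex subspace of dimension $n-k$. Hence
$$e_2\equiv\mathbb E\|Y_2\|^2\ge c_n\equiv(n-E\sqrt n)v .$$
The vector $X=(Y_1,\sqrt{e_2-c_n})$ has $J(X)\le K$ and $\mathbb E\|X\|^2\le n\tau N_S+Ev\sqrt n$. Moreover,
$$\|Y\|^2=\|X\|^2+c_n+(\|Y_2\|^2-e_2).$$

Under $\gamma_Y$, the variance of $\|Y_2\|^2$ is at most $4\sqrt n\,e_2\le4En^{3/2}$. So the event $\mathcal E=\{\|Y_2\|^2-e_2>n^{7/8}\}$ has $\gamma_Y(\mathcal E)\le4En^{-1/4}$. By data processing,
$$P_Y(\mathcal E)\le\frac{K+\ln2}{\ln(1/\gamma_Y(\mathcal E))}=o(1).$$
For large $n$, Lemma 1 now bounds the right side of (19) by
$$G_K\Big(\frac{n\tau N-n^{7/8}}{n\tau N_S+Ev\sqrt n}\Big)+o(1).$$
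Apply Lemma 2, let $n\to\infty$, and then let $N\uparrow N_R$, using the continuity of $G_K$. ∎

Lemma 3 with $W=1$ shows that coherent states achieve every rate below $C(N_S)$. Also, $G_K(t)\le1/t$ by Markov's inequality. Theorem 1 therefore gives
$$C_\varepsilon(K)=\begin{cases}C(N_S),&1-\varepsilon\ge G_K(1^+),\\ C\big(G_K^{-1}(1-\varepsilon)\,N_S\big),&1-\varepsilon<G_K(1^+).\end{cases} \tag{20}$$
Smoothing the two-point laws that nearly saturate Markov's inequality shows that $G_K(t)\to1/t$ as $K\to\infty$. In this limit, (20) becomes (1).

We next locate the boundary between the two cases of (20). Define
$$\kappa(\varepsilon)\equiv\sup_{z\in\mathbb R}\Big[d_2\big(\varepsilon\|\Phi(z)\big)-\frac{z^2}2\Big]. \tag{21}$$

**Corollary 1 (Non-Gaussianity needed to exceed capacity).** *In the setting of Theorem 1, let $0<\varepsilon\le1/2$. Then $C_\varepsilon(K)>C(N_S)$ if and only if $K>\kappa(\varepsilon)$. Moreover, $\kappa(1/2)=0$ and $\kappa(\varepsilon)=\frac12\ln(1/\varepsilon)+O(1)$. Pure codewords suffice to exceed $C(N_S)$ when $K\ge\frac12\ln(1/\varepsilon)+\frac32$.*

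*Proof.* For $0<\varepsilon<1$, the bracket in (21) tends to $-\infty$ as $|z|\to\infty$. So the supremum is attained, and $\kappa$ is finite and convex on $(0,1)$. Data processing between two Gaussians of unit variance gives $\kappa(1/2)=0$, and $z=0$ shows that $\kappa>0$ elsewhere.

The bound $1-\Phi(z)\le\varphi(z)/z$ for $z>0$ shows that $\kappa(0)=\infty$. With $z=\varepsilon^{-1/2}$, it gives
$$\kappa(\varepsilon)\ge\frac{1-\varepsilon}2\ln\frac{2\pi}\varepsilon-\frac12-\ln2. \tag{22}$$
Thus $\kappa$ is a decreasing bijection from $(0,1/2]$ onto $[0,\infty)$. Let $\varepsilon_K\in(0,1/2]$ solve $\kappa(\varepsilon_K)=K$. By (20), the first claim will follow from
$$G_K(1^+)=1-\varepsilon_K. \tag{23}$$

To prove (23), let $V$ have mean $b$ and put $r=\Pr\{V\le b\}$. For every $z$,
$$D(P_V\|\mathcal N(0,1))=D(P_V\|\mathcal N(b-z,1))+\frac{b^2-z^2}2\ge d_2\big(r\|\Phi(z)\big)-\frac{z^2}2. \tag{24}$$

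Let $W$ be nonconstant and admissible in (2). Ehrhard's inequality [13] states that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski combinations of convex sets. It implies that
$$\zeta(x)=\Phi^{-1}\big(\gamma_W([-\sqrt x,\sqrt x])\big)$$
is concave on $(0,\infty)$. This function is also strictly increasing.

The variable $V=\zeta(W^2)$ would be standard normal if $W$ had law $\gamma_W$. Hence $D(P_V\|\mathcal N(0,1))\le K$. By (24), $\kappa(r)\le K$, and so $r\ge\varepsilon_K$. Jensen's inequality gives $b\le\zeta(1)$, and therefore $\Pr\{W^2\le1\}\ge r\ge\varepsilon_K$. This proves the upper bound in (23).

For the lower bound, let $z$ attain (21) at $\varepsilon_K$, and let $V$ have the density
$$\varphi(x+z)\Big[\frac{\varepsilon_K}{\Phi(z)}\mathbf 1\{x\le0\}+\frac{1-\varepsilon_K}{1-\Phi(z)}\mathbf 1\{x>0\}\Big].$$
Its mean is
$$-z-\frac{\varepsilon_K\varphi(z)}{\Phi(z)}+\frac{(1-\varepsilon_K)\varphi(z)}{1-\Phi(z)}.$$
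This is the derivative of the bracket in (21), so it is zero. Equality then holds in (24), and $J(V)\le K$ by (4). For $\delta>0$, the variable
$$W=\frac{1+\delta V}{\sqrt{1+\delta^2\,\mathbb EV^2}} \tag{25}$$
is admissible. As $\delta\downarrow0$, $\Pr\{W>1\}\to\Pr\{V>0\}=1-\varepsilon_K$. This proves (23).

For pure codewords, take $0<\varepsilon'<\varepsilon$. Let $\chi(x)=\cos(\pi x/2)$ on $[-1,1]$, extended by zero, and let $V$ have density $\psi^2$, where
$$\psi(x)=\sqrt{1-\varepsilon'}\,\chi(x-1)+\sqrt{\varepsilon'}\,\chi\Big(x+\frac{1-\varepsilon'}{\varepsilon'}\Big).$$
Then $\mathbb EV=0$, $\Pr\{V>0\}=1-\varepsilon'$, $\operatorname{Var}V\le1/\varepsilon'$, and $\int\psi'^2=\pi^2/4$. Use the pure state associated with (25), with $\delta$ small. By Lemma 3, it achieves a rate above $C(N_S)$ with error below $\varepsilon$.

The expression (18) is invariant under affine changes of variable, and $g(x-\frac12)\le\ln(ex)$. So these codewords have non-Gaussianity at most $\frac12\ln(1/\varepsilon')+\ln(e\pi/2)$. Since $\ln(e\pi/2)<3/2$, taking $\varepsilon'$ close to $\varepsilon$ proves the claim about pure codewords. It also gives $\kappa(\varepsilon)\le\frac12\ln(1/\varepsilon)+\frac32$, which with (22) proves the asymptotic formula. ∎

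**Corollary 2 (Gaussian codewords).** *In the setting of Theorem 1, $C_\varepsilon(0)=C(N_S)$ for $\varepsilon\le1/2$. For $\varepsilon>1/2$, we have $C_\varepsilon(0)=C(t_\varepsilon N_S)$, where $t_\varepsilon>1$ is the unique solution of*
$$\max_{0\le x<1}\Big[\Phi\Big(\frac{x-\sqrt t}{\sqrt{1-x^2}}\Big)+\Phi\Big(\frac{-x-\sqrt t}{\sqrt{1-x^2}}\Big)\Big]=1-\varepsilon. \tag{26}$$
*It satisfies $t_\varepsilon\ge1+\Phi^{-1}(\varepsilon)^2$. For $\varepsilon\ge2\Phi(\sqrt3)-1\approx0.917$, it equals $\Phi^{-1}\big(\frac{1+\varepsilon}2\big)^2$, and squeezed vacuum codewords are optimal.*

*Proof.* By (23), $G_0(1^+)=1/2$. The left side of (26) is $G_0(t)$, written for a Gaussian of mean $x$ and variance $1-x^2$. So (20) gives the formula for $C_\varepsilon(0)$. The choice $x=t^{-1/2}$ gives $G_0(t)\ge\Phi(-\sqrt{t-1})$, and hence the lower bound on $t_\varepsilon$.

With $u=x\sqrt t$, the derivative of the bracket in (26) has the sign of $\tanh\big(u/(1-u^2/t)\big)-u$. This is negative for $u\ge1$. For $u<1$ and $t\ge3$ it is nonpositive, because
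$$\frac u{1-u^2/t}=\sum_{k\ge0}\frac{u^{2k+1}}{t^k}\le\sum_{k\ge0}\frac{u^{2k+1}}{2k+1}=\operatorname{artanh}u .$$
For $t\ge3$ the maximum is therefore at $x=0$, and $G_0(t)=2\Phi(-\sqrt t)$. ∎

For example, at $\varepsilon=1/2$ arbitrary codewords reach $C(2N_S)$, while Gaussian codewords reach only $C(N_S)$. At $\varepsilon=0.95$, the two rates are $C(20N_S)$ and approximately $C(3.84N_S)$.

## IV. Strong converse for block-product codewords

The codes above exceed capacity through a fluctuation of the energy that is shared by many modes. We now show that such sharing is necessary. This does not follow directly from [3] or [6]. A product codeword satisfying (5) may violate the occupation constraint, and its photon number may have infinite variance.

**Theorem 2.** *Let $\mathcal P$ and $N_S$ be as in Theorem 1. Consider codes satisfying (5) in which every codeword is a tensor product of arbitrary states on blocks of at most $k_n$ modes. The partition may depend on the codeword.*

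1. *If $k_n=o(n)$, then $p_{\rm succ}\to0$ at every rate $R>C(N_S)$.*
2. *If $\liminf_nk_n/n>0$, then there are such codes, with pure Gaussian codewords and a fixed rate above $C(N_S)$, for which $\liminf_np_{\rm succ}>0$.*

*Proof.* For the first part, put $N_S'=\tau N_S+N_B'$ and $\eta=(k_n/n)^{1/4}\to0$. Choose $\delta>0$ such that $g(N_S'+\delta)<R+g(N_B')$.

For a given codeword, the photon numbers of the output blocks are independent, with total mean at most $nN_S'$. Call a block heavy if it contains more than $n\eta^2$ photons. Each of the following statements fails with probability $o(1)$, uniformly in the codeword.

- *The blocks that are not heavy contain at most $n(N_S'+\delta)$ photons.* Their total has mean at most $nN_S'$ and variance at most $n^2\eta^2N_S'$, so Chebyshev's inequality applies.
- *The heavy blocks contain at most $n\eta$ modes.* The expected number of such modes is at most $k_nN_S'/\eta^2=n\eta^2N_S'$, so Markov's inequality applies.
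- *There are at most $n/\eta$ photons in all.* This also follows from Markov's inequality.

Let $r=\lceil n\eta\rceil$. Let $\Pi_n$ project onto the Fock states that have at most $n/\eta$ photons in all, and at most $n(N_S'+\delta)$ photons outside some set of $r$ modes. Every output has weight $1-o(1)$ on $\Pi_n$. Furthermore,
$$\operatorname{Tr}\Pi_n\le\binom nr\binom{\lfloor n/\eta\rfloor+r}{r}e^{ng(N_S'+\delta)}=e^{ng(N_S'+\delta)+o(n)},$$
because each binomial coefficient has logarithm $O(n\eta\ln(1/\eta))$. Lemma 2 gives $p_{\rm succ}\to0$.

For the second part, use the pure Gaussian code of Theorem 1, at any rate above $C(N_S)$, on a single block containing a fixed positive fraction of the modes. On the remaining modes, use a reliable coherent-state code. If its rate is close enough to $C(N_S)$, the combined rate exceeds $C(N_S)$, and the success probability stays bounded away from zero. ∎

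## V. Conclusion

We have determined how far the occupation constraint in the strong converse of [3] can be relaxed to a mean constraint on each codeword. The strong converse survives for codewords that factor into blocks of sublinear size. For Gaussian codewords, the capacity remains the optimal rate up to error probability $1/2$ and no further. For any fixed non-Gaussianity budget, the rate-error trade-off is given exactly by the scalar problem (2).

Two questions remain open. For $K>0$ our optimal codewords are mixed. For pure codewords, Corollary 1 locates the required non-Gaussianity only up to an additive constant, and we do not know the exact trade-off. It would also be of interest to treat phase-sensitive channels, where the optimal codewords spend part of their energy on squeezing every mode [4].

## References

[1] V. Giovannetti, R. García-Patrón, N. J. Cerf, and A. S. Holevo, "Ultimate classical communication rates of quantum optical channels," *Nature Photonics*, vol. 8, pp. 796–800, 2014.

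[2] M. M. Wilde and A. Winter, "Strong converse for the classical capacity of the pure-loss bosonic channel," *Probl. Inf. Transm.*, vol. 50, pp. 117–132, 2014.

[3] B. Roy Bardhan, R. García-Patrón, M. M. Wilde, and A. Winter, "Strong converse for the classical capacity of optical quantum communication channels," *IEEE Trans. Inf. Theory*, vol. 61, pp. 1842–1850, 2015.

[4] G. Adesso, L. Lami, and V. Giovannetti, "Classical capacity of single-mode bosonic Gaussian channels," arXiv:2610.22308, 2026.

[5] Y. Polyanskiy, "Channel coding: Non-asymptotic fundamental limits," Ph.D. dissertation, Princeton University, 2010.

[6] A. Mahmood, A. B. Wagner, and M. M. Wilde, "Photon-number fluctuations and exact capacity corrections for quantum optical communication," arXiv:2612.18969, 2026.

[7] M. G. Genoni, M. G. A. Paris, and K. Banaszek, "Quantifying the non-Gaussian character of a quantum state by quantum relative entropy," *Phys. Rev. A*, vol. 78, 060303(R), 2008.

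[8] C. Morgan and A. Winter, "'Pretty strong' converse for the quantum capacity of degradable channels," *IEEE Trans. Inf. Theory*, vol. 60, pp. 317–333, 2014.

[9] T. Ogawa and H. Nagaoka, "Strong converse to the quantum channel coding theorem," *IEEE Trans. Inf. Theory*, vol. 45, pp. 2486–2489, 1999.

[10] A. Winter, "Coding theorem and strong converse for quantum channels," *IEEE Trans. Inf. Theory*, vol. 45, pp. 2481–2485, 1999.

[11] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probab. Theory Relat. Fields*, vol. 126, pp. 184–202, 2003.

[12] S. Kwapień, "A remark on the median and the expectation of convex functions of Gaussian vectors," in *Probability in Banach Spaces, 9*, Birkhäuser, 1994, pp. 271–272.

[13] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

[14] V. Giovannetti, A. S. Holevo, and A. Mari, "Majorization and additivity for multimode bosonic Gaussian channels," *Theor. Math. Phys.*, vol. 182, pp. 284–293, 2015.

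[15] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, pp. 1753–1768, 2003.
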